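# Approximate Risk Critics With Infinite-Horizon Safety Guarantees for Incrementally Stabilizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning requires constraints to hold at all times, but it relies on a risk critic that is discounted and only approximately learned. The Bellman recursion alone then protects a number of steps that is logarithmic in the critic error. We show that the softplus form of the Constraint Aggregation Function (CAF) protects every step. Consider any deterministic, incrementally stabilizable system with a bounded safe set in $\mathbb R^n$, and a safety margin $b$. With an effective horizon $\widetilde O(b^{-n})$ and explicit signal parameters, every sequence of actions that are nearly greedy for the optimal CAF is safe forever, provided that it starts from a state admitting margin $b$. This remains true under small persistent disturbances, and no trajectory with margin $b$ is excluded. At polynomial critic accuracy, the horizon is worst-case optimal up to logarithmic factors. It improves to $\widetilde O(1/b)$ for linear systems with convex constraints. The shape of the risk signal is decisive. A signal that grows like the $q$th power of the violation gives a guarantee that is uniform over the system class if $q>n$. If $q<n$ and the margin is small, every choice of discount, scale, and positive tolerance fails on some system of the class. The binary constraint decay function fails in the same way, and so does the hinge form of CAF when $n\ge2$.

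## I. Introduction

Reinforcement learning (RL) is increasingly used to control physical systems, whose constraints must hold for as long as they operate. Feasibility-oriented methods approach this requirement by learning a critic that predicts future violations [1]–[5]. The critic is discounted, because discounting makes its Bellman operator a contraction.

The Constraint Aggregation Function (CAF) of Hao, Liu, and Xu [1] is such a critic. It replaces a binary failure indicator by a signal that grows with the violation. Its zero level set is the feasible set of the policy and is forward invariant. As noted in [1], these facts concern the exact hinge measure of violation. The implementation uses a softplus approximation, a learned network, and a small positive sublevel set.

The invariance argument does not survive these changes. With discount $\gamma$, the predicted risk may grow by a factor $1/\gamma$ at every step, even along an optimal trajectory. A critic error $\epsilon$ can thus become a violation after about $(1-\gamma)^{-1}\log(1/\epsilon)$ steps. The policy postpones failure instead of preventing it.

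This paper determines when postponement can be ruled out for all time. The answer depends on how the signal is graded. The softplus, introduced in [1] for differentiability, has the required property. The hinge that it approximates does not.

### A. Related Work

Discounted safety critics include Hamilton–Jacobi values [3]–[5] and the constraint decay function [2]. Their feasibility statements concern exact values or the limit $\gamma\to1$. Recent work studies the trade-offs among soundness, depth, and contraction for such values [6], and Bellman operators that combine safety with task performance [7]. Survival weights like those of CAF also appear in [8], [9].

Penalties give all-time safety when failure cannot be postponed for long. Massiani et al. [10] prove that a finite failure penalty makes exactly optimal controllers safe if the time to failure is uniformly bounded outside the viability kernel. Thomas et al. [11] use a similar bound. We assume no such bound, and we allow errors and disturbances at every step.

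Discounted optimal control is stabilizing for $\gamma$ near one under stabilizability and detectability with respect to a target set [12], or under strict dissipativity [13]. Level sets of value functions also give recursive feasibility in predictive control [14], and our argument for linear systems is in this spirit. Our general theorem has no target set, equilibrium, or storage function. It uses a variant of the incremental stabilizability assumed in [15]. Symbolic control [16] obtains all-time safety by computing on a finite cover of the state space. Here a cover appears only in the proof.

Closest to our work are [1], whose critic we analyze, and [10], [12]. Two ideas come from classical analysis. We count nearly critical levels by a covering, as in Sard's theorem [17]. Our counterexample is modeled on Whitney's function that increases along a fractal set of critical points [18].

### B. Summary of Results

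First, we prove an invariance theorem for positive levels of the optimal CAF. It applies to deterministic, incrementally stabilizable systems and to signals that change by a bounded factor under small changes of the constraints. If the effective horizon $1/(1-\gamma)$ exceeds an explicit near-linear function of a covering number of the safe set, nearly greedy actions can at most triple a small risk level, however long the system runs.

Second, we apply this theorem to the softplus CAF on bounded safe sets in $\mathbb R^n$. For margin $b$, a horizon $\widetilde O(b^{-n})$ suffices, and $\widetilde O(1/b)$ suffices for linear systems with convex constraints. A uniformly accurate critic then certifies safety forever from every state that admits margin $b$. Combined with a task reward, it also gives a return close to the best return at that margin.

Third, we show that no signal allows a horizon below order $b^{-n}/\log(1/\epsilon)$ at tolerance $\epsilon$, if the guarantee is to hold over the whole system class.

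Finally, we identify the state dimension as the critical grading exponent. Power signals of degree $q>n$ give a uniform guarantee. For small margins, power signals of degree $q<n$ and the binary signal give none, whatever their parameters. The case $q=n$ remains open.

Section II states the problem. Section III introduces the two structural conditions. Section IV proves the guarantees, Section V establishes their limits, and Section VI concludes.

## II. Persistent Safety and the Optimal Risk Critic

### A. Preliminaries: Notation, Safety, and Problem Setup

Let $\mathcal X$ be a metric space with distance $|x-x'|$. On $\mathbb R^n$ we use the maximum norm. Let $\mathcal U$ be a nonempty action set, and write $z=(x,u)$. The dynamics are $f:\mathcal X\times\mathcal U\to\mathcal X$, and the constraints are $g=(g_1,\dots,g_m):\mathcal X\times\mathcal U\to\mathbb R^m$. Actuator limits are included among the constraints. A *trajectory* is a sequence $\tau=(z_t)_{t\ge0}$ with $x_{t+1}=f(z_t)$. Throughout, $\gamma\in(0,1)$ and $\rho\triangleq1-\gamma$.

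**Definition 1 (Safety and margin).** A pair $z$ is *safe* if $g_i(z)\le0$ for all $i$. The states that occur in safe pairs form $\mathcal X_{\rm safe}$. A trajectory has *margin* $b\ge0$ if $g_i(z_t)\le-b$ for all $i$ and $t$. The initial states of such trajectories form $\mathcal K_b$.

Thus $\mathcal K_0$ is the largest feasible set.

### B. Constraint Aggregation Function

A *signal* is a coordinatewise nondecreasing map $\sigma:\mathbb R^m\to[0,1]$. We write $s(z)=\sigma(g(z))$ and $s_t=s(z_t)$. The signal of [1] is

$$
\sigma(y)=1-e^{-\varpi H},\qquad H=\frac1\vartheta\log\frac{1+\sum_{i=1}^m e^{\vartheta\varphi(y_i)}}{m+1},\tag{1}
$$

with $\varpi,\vartheta>0$. Its *hinge* form has $\varphi(y)=y^+$. Its *softplus* form has $\varphi(y)=\kappa^{-1}\log(1+e^{\kappa y})$.

**Definition 2 (CAF [1]).** For a discount $\beta\in(0,1)$, let

$$
F_\beta(\tau)\triangleq\sum_{t\ge0}\beta^tw_ts_t,\qquad w_t\triangleq\prod_{j<t}(1-s_j).
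$$

Write $F=F_\gamma$. The *optimal CAF* $F^\star(x)$ is the infimum of $F$ over the trajectories from $x$, and

$$
Q^\star(z)\triangleq s(z)+\gamma(1-s(z))F^\star(f(z)).
$$

If $\tau^+$ is $\tau$ without its first pair, then

$$
F_\beta(\tau)=s_0+\beta(1-s_0)F_\beta(\tau^+).\tag{2}
$$

Hence $F^\star(x)=\inf_uQ^\star(x,u)$.

**Proposition 1 (Bounds and comparison).** For all trajectories $\tau,\tau'$ and all $t$,

$$
\beta^ts_t\le F_\beta(\tau)\le1,\qquad
F_\beta(\tau')\le F_\beta(\tau)+\sum_{j\ge0}\beta^jw_j(s_j'-s_j)^+,\tag{3}
$$

where $w_j$ are the weights of $\tau$.

*Proof.* The first claim follows from $\sum_{j\le t}w_js_j=1-w_{t+1}\in[s_t,1]$. By (2),

$$
F_\beta(\tau')-F_\beta(\tau)=(s_0'-s_0)\bigl(1-\beta F_\beta(\tau'^+)\bigr)+\beta(1-s_0)\bigl(F_\beta(\tau'^+)-F_\beta(\tau^+)\bigr).
$$

Iterating this identity gives the second claim. ∎

The next definition describes the closed loops that we study.

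**Definition 3 (Nearly greedy run).** An $(\epsilon,d)$-*run* is a sequence of pairs such that, for all $t\ge0$,

$$
Q^\star(z_t)\le F^\star(x_t)+\epsilon,\qquad |x_{t+1}-f(z_t)|\le d.
$$

In the terminology of [1], each action has optimal risk advantage at least $-\epsilon$. Within this tolerance, the actions may be chosen by a task policy, by exploration, or by an adversary. The disturbances may be adversarial as well.

## III. Incremental Stabilizability and Graded Signals

### A. Tracking Nearby Trajectories

A system that cannot correct small deviations cannot be expected to tolerate persistent errors. We therefore assume that nearby trajectories can be tracked.

**Assumption 1 (Incremental stabilizability).** There are an integer $\ell\ge1$ and constants $L>0$ and $\bar\eta\in(0,\infty]$ with the following property. If the first $\ell$ pairs of a trajectory $\tau$ are safe and $|x'-x_0|\le\bar\eta$, then some trajectory $\tau'$ from $x'$ satisfies

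$$
g_i(z_t')\le g_i(z_t)+Le^{-t/\ell}|x'-x_0|\qquad\text{for all }i,t.
$$

The tracking trajectory need not be safe. Nothing is assumed about the geometry of $\mathcal K_0$ or the time to failure outside it.

**Proposition 2 (Sufficient conditions).** Assumption 1 holds in each of the following cases, where $\mathcal X=\mathbb R^n$.

(i) $\mathcal U=\mathbb R^p$, $f(z)=Ax+Bu$ with $(A,B)$ stabilizable, and the $g_i$ are Lipschitz.

(ii) $f$ and $g$ are $C^1$, the safe pairs form a compact subset of the interior of $\mathbb R^n\times\mathcal U\subseteq\mathbb R^{n+p}$, and the linearization along every safe segment of length $\ell$ is controllable on that segment.

*Proof.* (i) Choose $K$ such that $A+BK$ is Schur stable, and put $\zeta_t(\xi)=\bigl((A+BK)^t\xi,\,K(A+BK)^t\xi\bigr)$. There are $\ell$ and $L$ such that

$$
|g_i(z+\zeta_t(\xi))-g_i(z)|\le Le^{-t/\ell}|\xi|\qquad\text{for all }i,z,\xi,t.\tag{4}
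$$

Take $z_t'=z_t+\zeta_t(x'-x_0)$ and $\bar\eta=\infty$.

(ii) The safe segments of length $\ell$ form a compact set. Near each of them, $x_\ell$ is a $C^1$ function of $x_0$ and the actions, and its derivative in the actions is onto. The implicit function theorem and a finite cover give uniform constants $C$ and $\bar\eta$ such that actions within $C|x'-x_0|$ of the original ones steer $x'$ to the same $x_\ell$. Keep all later actions unchanged. ∎

### B. Graded Signals

**Definition 4 (Graded signal).** Let $\Lambda>0$ and $\underline s\ge0$. A signal is $(\Lambda,\underline s)$-*graded* if

$$
\sigma(y+\delta\mathbf 1)+\underline s\le e^{\Lambda\delta}\bigl(\sigma(y)+\underline s\bigr)\qquad\text{for all }y\in\mathbb R^m,\ \delta\ge0.
$$

Its *violation level* is $\bar s\triangleq\inf\{\sigma(y):\max_iy_i>0\}$.

A pair with $s(z)<\bar s$ is safe. Gradedness makes the price of a small detour proportional to the risk that is already being incurred, up to the floor $\underline s$.

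**Proposition 3 (Softplus and power signals).**

(i) The softplus signal is $((m+1)\kappa,0)$-graded. If $y_i\le-b$ for all $i$, then $\sigma(y)\le\varpi e^{-\kappa b}/\kappa$. If $\varpi\le\kappa$, then $\bar s\ge\varpi/(2(m+1)\kappa)$.

(ii) Let $q\ge1$ and $b>0$. The *power signal* $\sigma(y)=1-e^{-\varpi v^q}$, with $v=(\max_iy_i+b)^+$, is $(q/v_0,\varpi v_0^q)$-graded for every $v_0>0$.

*Proof.* (i) Regard $H$ as a function of the numbers $\varphi_i=\varphi(y_i)\ge0$. It is nondecreasing and $1$-Lipschitz in the maximum norm, and it vanishes at zero. With Jensen's inequality this gives

$$
\frac{\max_i\varphi_i}{m+1}\le H\le\max_i\varphi_i.\tag{5}
$$

Put $c=e^{\kappa\delta}$. Concavity of $\log(1+\cdot)$ gives $\varphi(y_i+\delta)\le c\varphi_i$. The new value of $H$ is therefore at most

$$
H+(c-1)\max_i\varphi_i\le\bigl(1+(m+1)(c-1)\bigr)H\le c^{m+1}H.
$$

Gradedness follows from concavity of $H\mapsto1-e^{-\varpi H}$. The second claim follows from (5) and $\varphi(y)\le e^{\kappa y}/\kappa$. If some $y_i>0$, then $\varpi H\ge\xi\triangleq\varpi\log2/((m+1)\kappa)$. For $\varpi\le\kappa$ we have $\xi<0.35$, and $1-e^{-\xi}\ge\xi(1-\xi/2)$ gives the third claim.

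(ii) Use $v^{q-1}v_0\le v^q+v_0^q$ and $\xi e^{-\xi}\le1-e^{-\xi}$. They give $d\sigma/dv\le(q/v_0)(\sigma+\varpi v_0^q)$, and integration completes the proof. ∎

## IV. Infinite-Horizon Guarantees for Approximate Critics

### A. Invariance of Positive Risk Levels

Put $k\triangleq\ell\lceil\log(1/\rho)\rceil$.

**Theorem 1 (All-time risk bound).** Suppose that Assumption 1 holds and the signal is $(\Lambda,\underline s)$-graded. Let $\eta=\min\{\bar\eta,1/(\Lambda L)\}$, and let $\mathcal X_{\rm safe}$ be covered by $N\ge1$ sets of diameter at most $\eta$. Suppose that

$$
200\,\rho kN\le1,\qquad 0<a\le\bar s/8,\qquad \underline s\le\rho a.\tag{6}
$$

Then every $(\rho a,\rho\eta)$-run with $F^\star(x_0)\le a$ satisfies $F^\star(x_t)\le3a$ and is safe for all $t\ge0$.

The proof is given in Appendix A. Suppose that the risk climbs from $a$ to $3a$. When the run passes a level for the last time, it incurs almost no risk in the next few steps, since otherwise the level would fall again. By gradedness, every nearby state can then join the run at almost no extra risk. Each set of the cover can therefore host the last passages of only a narrow range of levels, and $N$ such ranges do not fill $[a,2a]$.

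In particular, $\{F^\star\le a\}\subseteq\mathcal K_0$. Theorem 1 thus gives positive-level counterparts, for the optimal CAF, of Propositions 3 and 4 in [1].

### B. Persistent Safety of the Softplus CAF

**Theorem 2 (Safety and permissiveness).** Suppose that Assumption 1 holds, $\mathcal X\subseteq\mathbb R^n$, and $\mathcal X_{\rm safe}$ lies in a cube of side $D>0$. Fix $b\in(0,1/2]$ and use the softplus signal with any $\vartheta>0$ and

$$
\kappa=\frac1b\log\frac{80(m+1)}{\rho^4},\qquad 0<\varpi\le\kappa.
$$

Put

$$
a=\frac{\varpi}{16(m+1)\kappa},\qquad \epsilon=\rho a,\qquad \eta=\min\Bigl\{\bar\eta,\frac1{(m+1)\kappa L}\Bigr\}.
$$

Suppose that one of the following conditions holds.

(a) $200\,\rho k\lceil D/\eta\rceil^n\le1$.

(b) The system is as in Proposition 2(i), with the constants of (4), the $g_i$ are convex, and $200\,\rho\max\{k,\lceil2\ell D/\eta\rceil\}\le1$.

Then every $(\epsilon,\rho\eta)$-run from $\mathcal K_b$ is safe at all times, and every trajectory with margin $b$ is an $(\epsilon,0)$-run.

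The inequality in (a) holds whenever $1/\rho\ge Cb^{-n}\log^{n+1}(1/b)$, and the one in (b) whenever $1/\rho\ge Cb^{-1}\log(1/b)$. Here $C$ depends only on $m,\ell,L,\bar\eta,D$ and, in case (a), on $n$.

*Proof.* By Proposition 3(i), $\bar s\ge8a$, and every trajectory $\bar\tau$ with margin $b$ satisfies

$$
s(\bar z_t)\le s_b\triangleq\frac{\varpi e^{-\kappa b}}{\kappa}=\frac{a\rho^4}5,\qquad F(\bar\tau)\le\frac{a\rho^3}5\le\frac\epsilon5.\tag{7}
$$

The same holds for each tail of $\bar\tau$, so $Q^\star(\bar z_t)\le\epsilon/5$. Hence $\bar\tau$ is an $(\epsilon,0)$-run, and $F^\star\le a$ on $\mathcal K_b$.

Case (a) is now Theorem 1 with $N=\lceil D/\eta\rceil^n$. Case (b) is proved in Appendix B. The horizon estimates follow from $k=O(\log(1/\rho))$ and $1/\eta=O(b^{-1}\log(1/\rho))$. ∎

For $\varpi=\kappa$, the tolerance is simply $\epsilon=(1-\gamma)/(16(m+1))$. It does not depend on how long the system is operated.

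### C. Learned Critics and Task Return

**Corollary 1 (A learned critic as a certificate).** Under the hypotheses of Theorem 2, let $\|\widehat Q-Q^\star\|_\infty\le\epsilon/5$. Allow the action $u$ at $x$ when

$$
\widehat Q(x,u)\le\inf_{u'}\widehat Q(x,u')+3\epsilon/5.
$$

Every closed loop that starts in $\mathcal K_b$, uses allowed actions, and has disturbances at most $\rho\eta$ is safe forever. All actions of all trajectories with margin $b$ are allowed.

*Proof.* An allowed action satisfies $Q^\star\le F^\star+\epsilon$. On a trajectory with margin $b$, (7) gives $\widehat Q\le2\epsilon/5$, while $\inf_{u'}\widehat Q\ge-\epsilon/5$. ∎

The optimality operator of $Q^\star$ is a $\gamma$-contraction. The required accuracy therefore follows from a uniform Bellman residual of at most $\rho\epsilon/5$. It is also reached after $\lceil\rho^{-1}\log(5/\epsilon)\rceil$ steps of exact value iteration from zero. Finitely many critic updates thus certify an infinite horizon.

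Safety and return can also share one critic. Let $r:\mathcal X\times\mathcal U\to[0,1]$ be any reward, and put $J(\tau)=\sum_t\gamma^tr(z_t)$. Let $Q_\mu$ be the bounded solution of

$$
Q_\mu(z)=r(z)-\mu s(z)+\gamma(1-s(z))V_\mu(f(z)),\qquad V_\mu(x)=\sup_uQ_\mu(x,u).
$$

**Corollary 2 (Safe and nearly optimal control).** Under the hypotheses of Theorem 2, let $\mu=2/(\rho\epsilon)$ and $0\le\epsilon_{\rm task}\le1/\rho$. Consider a closed loop $\tau$ from $x_0\in\mathcal K_b$, with disturbances at most $\rho\eta$, such that $Q_\mu(z_t)\ge V_\mu(x_t)-\epsilon_{\rm task}$ for all $t$. Then $\tau$ is safe forever. If there are no disturbances, then

$$
J(\tau)\ge J(\bar\tau)-\epsilon_{\rm task}/\rho-\rho
$$

for every trajectory $\bar\tau$ from $x_0$ with margin $b$.

*Proof.* Put $J^w(\tau)=\sum_t\gamma^tw_tr(z_t)$. Then $V_\mu=\sup_\tau(J^w-\mu F)$, so $0\le Q_\mu+\mu Q^\star\le1/\rho$. It follows that $Q^\star(z_t)\le F^\star(x_t)+2/(\rho\mu)$, and Theorem 2 gives safety.

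Since $1-w_t=\sum_{j<t}w_js_j$, we have $0\le J-J^w\le F/\rho$. Telescoping the greedy inequality gives

$$
J(\tau)\ge J^w(\tau)-\mu F(\tau)\ge V_\mu(x_0)-\epsilon_{\rm task}/\rho.
$$

Finally, $V_\mu(x_0)\ge J(\bar\tau)-(\mu+1/\rho)F(\bar\tau)\ge J(\bar\tau)-\rho$ by (7). ∎

**Remark 1.** The guarantees are pathwise, so they also apply to stochastic policies. Suppose that, in Corollary 1, a policy leaves the allowed set with conditional probability at most $\delta$ per step. Then it violates a constraint in the first $T$ steps with probability at most $T\delta$.

## V. Limits of Discounting and Grading

Let $\mathfrak C_n$ be the class of systems with $\mathcal X=\mathcal U=[-2,1]^n$, $f(x,u)=u$, and one $1$-Lipschitz constraint. Reusing the actions of a trajectory shows that every such system satisfies Assumption 1 with $\ell=L=1$ and $\bar\eta=\infty$. One choice of parameters in Theorem 2 therefore works for all of $\mathfrak C_n$. The results of this section are proved in Appendix C.

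### A. The Required Horizon

**Theorem 3 (Horizon lower bound).** Let $0<b\le1/3$ and $I=\lfloor1/(3b)\rfloor^n$. There is a system in $\mathfrak C_n$ on which, for every signal, every $\gamma$, and every $\epsilon\ge\gamma^I$, some $(\epsilon,0)$-run from $\mathcal K_b$ is unsafe.

A guarantee on $\mathfrak C_n$ with tolerance $\epsilon<1$ thus requires $1/\rho\ge I/\log(1/\epsilon)$. When $\epsilon$ is polynomial in $b$, this matches Theorem 2(a) up to logarithmic factors.

### B. The Critical Grading Exponent

**Theorem 4 (The dimension is the critical exponent).**

(a) Let $q>n$ and $b,\varpi>0$, and use the power signal of Proposition 3(ii). Suppose that Assumption 1 holds, $\mathcal X\subseteq\mathbb R^n$, and $\mathcal X_{\rm safe}$ lies in a cube of side $D>0$. There is $\gamma_0<1$, depending only on $n,q,b,\varpi,\ell,L,\bar\eta,D$, such that for $\gamma\ge\gamma_0$ every $(\rho\bar s/8,0)$-run from $\mathcal K_b$ is safe at all times.

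(b) Let $0<q<n$. There is $b_0>0$, depending only on $n$ and $q$, with the following property. Let $0\le b'\le b\le b_0/2$, and write $v=(y+b')^+$. Let the signal be either $\mathbf 1[v>0]$ or

$$
\sigma(y)=1-e^{-\varpi h(v)},\qquad v^q/2\le h(v)\le v^q,
$$

where $\varpi>0$ and $h$ is continuous and nondecreasing. Then, for every $\gamma\in(0,1)$ and $\epsilon>0$, some system in $\mathfrak C_n$ has an $(\epsilon,0)$-run from $\mathcal K_b$ with $g(z_t)>b_0/2$ at some time. This run is exactly greedy after its first step.

The parameter $b'$ allows the constraint to be tightened before the signal is applied. The binary signal gives the constraint decay function of [2]. For $m=1$, the hinge form of (1) has $v/2\le H\le v$, so part (b) covers it whenever $n\ge2$.

The failing system in part (b) depends on the parameters. The theorem says that no choice of parameters is valid for the whole class. It does not say that the hinge fails on each fixed system.

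## VI. Conclusion

For deterministic, incrementally stabilizable systems with bounded safe sets, an approximate softplus CAF with a sufficiently long horizon guarantees persistent safety from every state that admits a prescribed margin. At polynomial accuracy, the required horizon is worst-case optimal up to logarithmic factors. For power signals, a uniform guarantee exists above the exponent $n$ and, for small margins, does not exist below it.

The results require uniform accuracy with respect to the optimal critic. We do not show that the gradient iteration of [1], or any particular neural training method, attains this accuracy. That question and the boundary case $q=n$ remain open.

## Appendix A. Proof of Theorem 1

By (6), $\rho\ell\le\rho k\le1/200$ and $a\le1/8$. Let $\gamma'=\gamma e^{-1/\ell}$ and $P=F_{\gamma'}$. The quantity $P(\tau)\le F(\tau)$ measures the near-term risk of $\tau$.

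**Lemma 1 (Price of tracking).** Let $\tau$ start at $x$ with $F(\tau)\le4a$. Let $|x'-x|\le\theta\eta$ with $0\le\theta\le1$. Then some trajectory $\tau'$ from $x'$ satisfies, for both $\beta\in\{\gamma,\gamma'\}$,

$$
F_\beta(\tau')\le F_\beta(\tau)+2\theta\bigl(P(\tau)+2\ell\rho a\bigr)\le F_\beta(\tau)+10\theta a.\tag{8}
$$

*Proof.* For $t<\ell$, (3) gives $s_t\le4a/\gamma^\ell<8a\le\bar s$. The first $\ell$ pairs of $\tau$ are therefore safe, and Assumption 1 provides $\tau'$. Since $\Lambda L\eta\le1$ and $e^\xi-1\le2\xi$ on $[0,1]$, gradedness gives

$$
s_t'-s_t\le2\theta e^{-t/\ell}(s_t+\rho a).
$$

Substitute this into (3) and use $\sum_te^{-t/\ell}\le2\ell$. ∎

Fix a run as in the theorem, and put $R_t=F^\star(x_t)$.

*Step 1: Bound the growth in one step.* Suppose that $R_t\le3a$. Then $s_t\le Q^\star(z_t)\le3a+\rho a<\bar s$, so $z_t$ is safe.

Put $R'=F^\star(f(z_t))$. Since $Q^\star(z_t)\ge\gamma R'$, we have $R'<4a\le1/2$. Hence

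$$
R_t+\rho a\ge Q^\star(z_t)=R'-\rho R'+s_t(1-\gamma R')\ge R'-4\rho a+s_t/2.
$$

Apply Lemma 1, with $\theta=\rho$, to nearly optimal trajectories from $f(z_t)$. It gives $R_{t+1}\le R'+10\rho a$. Therefore

$$
R_{t+1}+s_t/2\le R_t+15\rho a.\tag{9}
$$

*Step 2: Select the last passage of each level.* Suppose that $R_T>3a$ for some $T$, and take the first such $T$. For $t<T$, inequality (9) holds and $x_t\in\mathcal X_{\rm safe}$.

For $y\in[a,2a]$, let $t(y)$ be the last time $t\le T$ with $R_t\le y$. It exists because $R_0\le a$. Writing $t=t(y)$, we obtain from (9)

$$
y-15\rho a<R_t\le y,\qquad T-t>\frac1{15\rho}.\tag{10}
$$

For $1\le M\le T-t$, we have $R_{t+M}>y\ge R_t$. Summing (9) therefore gives

$$
\sum_{j<M}s_{t+j}\le30M\rho a,\qquad R_{t+M}\le R_t+15M\rho a.\tag{11}
$$

*Step 3: Construct a nearly optimal trajectory with little near-term risk.* Fix $t=t(y)$. By (10), we may take $M=k$ in (11). Choose a trajectory $\tau^k$ from $x_{t+k}$ with $F(\tau^k)\le R_{t+k}+\rho a$.

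For $j=k-1,\dots,0$, apply Lemma 1 to $\tau^{j+1}$, with $x'=f(z_{t+j})$ and $\theta=\rho$. Prepend $z_{t+j}$ to the result, and call this trajectory $\tau^j$. It starts at $x_{t+j}$. By (2) and (8),

$$
F_\beta(\tau^j)\le s_{t+j}+\beta\bigl(F_\beta(\tau^{j+1})+10\rho a\bigr),\qquad\beta\in\{\gamma,\gamma'\}.
$$

With (11), downward induction gives

$$
F(\tau^j)\le R_t+(15k+1+30k+10k)\rho a\le R_t+56k\rho a<4a.
$$

Thus Lemma 1 is applicable at every stage. Since $(\gamma')^k\le\rho$, the same recursion gives

$$
P(\tau^0)\le30k\rho a+10k\rho a+4\rho a\le44k\rho a.
$$

Now apply Lemma 1 to $\tau^0$ with $\theta=1$. For every $x'$ with $|x'-x_t|\le\eta$,

$$
F^\star(x')\le R_t+56k\rho a+2(44k+2\ell)\rho a\le R_t+148k\rho a.\tag{12}
$$

*Step 4: Count the levels.* Assign each $y\in[a,2a]$ to a set of the cover that contains $x_{t(y)}$. If $y<y'$ are assigned to the same set, then (10) and (12) give

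$$
y'-15\rho a<R_{t(y')}\le R_{t(y)}+148k\rho a\le y+148k\rho a.
$$

The interval $[a,2a]$ is thus covered by $N$ sets of diameter at most $163k\rho a$. This implies $1\le163\rho kN$, which contradicts (6).

Hence $R_t\le3a$ for all $t$, and Step 1 shows that every $z_t$ is safe. ∎

## Appendix B. Proof of Theorem 2, Case (b)

Steps 1 and 2 of Appendix A do not use the cover and require only $200\rho k\le1$. Suppose again that $R_T>3a$ for a first time $T$. Take $t=t(2a)$ and $M=2\lceil2\ell D/\eta\rceil$. Then $M\rho\le1/100$, and (10) gives $M<T-t$ and $R_t>a$.

*Step 1: Interpolate toward a trajectory with margin.* Let $\bar\tau$ have margin $b$. Define

$$
\tilde z_j=(1-j/M)z_{t+j}+(j/M)\bar z_j\quad(j<M),\qquad \tilde z_j=\bar z_j\quad(j\ge M).
$$

For $j<M$, convexity gives $g_i(\tilde z_j)\le\max\{g_i(z_{t+j}),-b\}$. Each softplus value therefore exceeds its value at $z_{t+j}$ by at most $e^{-\kappa b}/\kappa$. Since $H$ is $1$-Lipschitz, $s(\tilde z_j)\le s_{t+j}+s_b$. For $j\ge M$, we have $s(\tilde z_j)\le s_b$.

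*Step 2: Correct the dynamics.* The defects $\xi_j=\tilde x_{j+1}-f(\tilde z_j)$ vanish for $j\ge M$. For $j<M$,

$$
\xi_j=(1-j/M)\bigl(x_{t+j+1}-f(z_{t+j})\bigr)+(\bar x_{j+1}-x_{t+j+1})/M,
$$

so $|\xi_j|\le\rho\eta+D/M$. The sequence

$$
z_j'=\tilde z_j-\sum_{i<j}\zeta_{j-1-i}(\xi_i)
$$

is a trajectory from $x_t$. By (4), each constraint at $z_j'$ exceeds its value at $\tilde z_j$ by at most

$$
2\ell L(\rho\eta+D/M)\le L\eta\le\frac1{(m+1)\kappa}.
$$

Gradedness gives $s(z_j')\le e\,s(\tilde z_j)$. By (7) and (11),

$$
R_t\le e\,(30M\rho a+s_b/\rho)\le e\,(0.3+0.001)\,a<a.
$$

This contradicts $R_t>a$. ∎

## Appendix C. Proofs of Theorems 3 and 4

Both counterexamples are corridors with a dead end. Let

$$
x_{\rm h}=(-1,0,\dots,0),\qquad c_0=(-2,0,\dots,0),
$$

and let $c_1,\dots,c_I$ be distinct points of $[0,1]^n$. Put $z_{\rm h}=(x_{\rm h},x_{\rm h})$, and define the edge set

$$
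E=\{z_{\rm h},\,(x_{\rm h},c_I)\}\cup\{(c_j,c_{j-1}):1\le j\le I\}.
$$

For $0\le b'\le b$, let

$$
g(z)=\min\{\operatorname{dist}(z,E)-b',\ |z-z_{\rm h}|-b\}.\tag{13}
$$

This defines a system in $\mathfrak C_n$. The constant trajectory $z_{\rm h}$ has margin $b$, so $x_{\rm h}\in\mathcal K_b$. No edge starts at distance less than $1$ from $c_0$.

### A. Proof of Theorem 3

Take $b'=b$, and let $c_1,\dots,c_I$ be points of a grid with spacing $3b$. Then $g=\operatorname{dist}(\cdot,E)-b$. Every edge has the smallest possible signal, so the constant trajectory $z_{\rm h}$ is optimal by (3).

Entering the corridor and following it produces the same signal for $I+1$ steps. Hence

$$
Q^\star(x_{\rm h},c_I)\le F^\star(x_{\rm h})+\gamma^{I+1}.
$$

Extend this first pair to any $(\epsilon,0)$-run. If the run were safe, each pair would lie within $b$ of an edge. The end of each such edge would lie within $2b$ of the start of the next, so the two would coincide. The run would then follow the corridor to within $b$ of $c_0$, where no action is safe. ∎

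### B. Proof of Theorem 4(a)

Here $\bar s=1-e^{-\varpi b^q}$, and $F^\star=0$ on $\mathcal K_b$. Put $a=\bar s/8$ and $v_0=(\rho a/\varpi)^{1/q}$. By Proposition 3(ii), the signal is $(q/v_0,\rho a)$-graded. In Theorem 1 we may therefore take $N=O(\rho^{-n/q})$. Then

$$
\rho kN=O\bigl(\rho^{1-n/q}\log(1/\rho)\bigr),
$$

which tends to zero with $\rho$ because $q>n$. Thus (6) holds for all $\gamma$ close enough to one. ∎

### C. Proof of Theorem 4(b)

*Step 1: Spread an interval over a Cantor set.* Fix $\nu\in(q,n)$, and put $\lambda=2^{-n/\nu}<1/2$. Expand $y\in[0,1)$ in base $2^n$, and identify its digits with vectors $a_i(y)\in\{0,1\}^n$. Define

$$
\Pi(y)=\sum_{i\ge1}\lambda^ia_i(y)\in[0,1]^n.
$$

If $y$ and $y'$ first differ at digit $i$, then

$$
|y-y'|\le2^n\lambda^{i\nu},\qquad|\Pi(y)-\Pi(y')|\ge\lambda^i\,\frac{1-2\lambda}{1-\lambda}.
$$

Hence there is a constant $C_1$, depending only on $n$ and $\nu$, such that

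$$
|y-y'|\le C_1|\Pi(y)-\Pi(y')|^\nu.\tag{14}
$$

Choose $b_0\in(0,1/4]$ with $6C_12^\nu b_0^{\nu-q}\le1$.

*Step 2: Place the corridor.* Consider first the signal $1-e^{-\varpi h(v)}$. Put

$$
\phi_j=\gamma^j(1-e^{-\varpi}),\qquad G_j=-\log(1-\phi_j),\qquad c_j=\Pi(G_j/\varpi)\quad(j\ge1).
$$

The numbers $G_j/\varpi$, $j\ge1$, are distinct and lie in $(0,1)$. Choose $I\ge1$ with $\gamma^I\le\epsilon$, and use the system (13). Write $v(z)=(g(z)+b')^+$.

From $c_0$, the action $x_{\rm h}$ has $v\le1$, and no further risk is incurred. Following the corridor therefore gives

$$
F^\star(c_j)\le\phi_j\qquad(0\le j\le I).\tag{15}
$$

An optimal trajectory $\tau$ from $c_I$ exists by compactness. Its tails are optimal because $s<1$. By (15), the pair $(x_{\rm h},c_I)$ followed by $\tau$ is an $(\epsilon,0)$-run, and it is exactly greedy after its first step.

It suffices to show that $v>b_0$ somewhere along $\tau$, since then $g>b_0-b'\ge b_0/2$. Suppose instead that $v_t\triangleq v(z_t)\le b_0$ for all $t$.

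*Step 3: Bound the effect of small violations.* By induction, each $z_t$ lies within $v_t$ of a corridor edge $(c_{j_t},c_{j_t-1})$. Indeed, the states stay at distance at least $3/4$ from $x_{\rm h}$, so only corridor edges can give $v\le b_0$. Moreover $j_t\ge2$, since otherwise the next state is within $b_0$ of $c_0$, where $v>b_0$.

Steps with $v_t=0$ follow the corridor exactly, and this cannot continue forever. After deleting the initial steps of this kind, we may assume that $\tau$ starts at some $c_j$ with $j\ge1$, and that $v_0>0$.

We have $|c_{j_0}-c_j|\le v_0$ and $|c_{j_{t+1}}-c_{j_t-1}|\le v_t+v_{t+1}$. Put $\delta_t=\varpi C_1(2v_t)^\nu$. By (14) and the choice of $b_0$,

$$
|G_{j_0}-G_j|\le\delta_0,\qquad|G_{j_{t+1}}-G_{j_t-1}|\le\delta_t+\delta_{t+1},\qquad3\delta_t\le\varpi h(v_t).\tag{16}
$$

*Step 4: Show that small violations are never optimal.* Define

$$
\Gamma(G)=-\log\bigl(1-\gamma(1-e^{-G})\bigr).
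$$

This function is increasing and $\gamma$-Lipschitz on $[0,\infty)$, and $G_i=\Gamma(G_{i-1})$. Let $\widehat G_t=-\log(1-F(\tau_{t:}))$, where $\tau_{t:}$ is the tail of $\tau$ from time $t$. Recursion (2) becomes

$$
\widehat G_t=\varpi h(v_t)+\Gamma(\widehat G_{t+1}).
$$

Put $\Delta_t=G_{j_t}+\delta_t-\widehat G_t$. By (16), $G_{j_t-1}\le\widehat G_{t+1}+\Delta_{t+1}+\delta_t$. Applying $\Gamma$ gives

$$
\Delta_t\le\gamma\Delta_{t+1}^++2\delta_t-\varpi h(v_t)\le\gamma\Delta_{t+1}^+-\delta_t.
$$

The sequence $\Delta_t$ is bounded above, so this inequality forces $\Delta_t^+=0$ for all $t$. Consequently $\Delta_0\le-\delta_0$, and

$$
\widehat G_0\ge G_{j_0}+2\delta_0\ge G_j+\delta_0>G_j.
$$

Thus $F(\tau)>\phi_j$, which contradicts (15) and the optimality of $\tau$.

*Step 5: Treat the binary signal.* Take any distinct points $c_1,\dots,c_I$ in $[0,1]^n$, with $\gamma^I\le\epsilon$. Following the corridor from $c_j$ gives $F=\gamma^j$. Leaving it earlier gives a larger value, so following it is exactly greedy. The entering step has gap at most $\gamma^{I+1}\le\epsilon$. The run reaches $c_0$, where every action is greedy and has $v>b_0$. It can be completed greedily by moving to $x_{\rm h}$ and staying there. ∎
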